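# SHARP LOCAL CONVERGENCE RATES OF GEOMETRIC METHODS FOR KERNEL DENSITY ESTIMATION BASED ICA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent Component Analysis (ICA) with a kernel density contrast can be carried out by Jacobi rotations or by an approximate Newton-like iteration. Shen, Kleinsteuber and Hüper showed that both methods converge locally quadratically, assuming an exactly independent finite sample and a nondegenerate Hessian. For a fixed number $m\ge3$ of bounded sources, we replace the first assumption by approximate independence and prove the second for all bandwidths outside a discrete set.

We then determine the exact rates. Consider $n$ i.i.d. samples of sources taking at least three values each, and a bandwidth outside a discrete set. The asymptotic convergence factor has exact order $n^{-1/2}$ for the Newton-like method and $n^{-m/(2m-2)}$ for the row-cyclic Jacobi method. Round-robin sweeps have the best exponent per rotation among all fixed periodic schedules, and beat row-cyclic sweeps when $m$ is even. On exactly independent symmetric data with a nondegenerate Hessian, the row-cyclic method has R-order greater than two.

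## 1. INTRODUCTION

Independent Component Analysis recovers independent signals from their linear mixtures. After whitening, it amounts to optimising a contrast function over the orthogonal group [5]. Parametric contrasts require a model for the source distributions, whereas nonparametric ones estimate them. We consider the contrast of Boscolo, Pan and Roychowdhury [4], which uses Kernel Density Estimation (KDE).

Shen, Kleinsteuber and Hüper [11] introduced a Jacobi-type method and an approximate Newton-like method for this contrast and showed local quadratic convergence. A related Newton-like method for a kernel dependence measure appears in [10]. The analysis in [11] makes two assumptions. The empirical distribution of the sources must be a product measure, which almost surely fails for random samples of continuous sources. The Hessian at the correct demixing must also be nondegenerate. The corresponding fact for the exact entropy is known [14], but it does not cover a KDE contrast with fixed bandwidth. On speech data, [11] observed only linear convergence, with the Jacobi-type method ahead.

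The closest later work is by Ablin, Cardoso and Gramfort [1]. For likelihood contrasts, they note that the usual Hessian approximation has error $O(n^{-1/2})$, and they bound the linear rate of quasi-Newton methods by a condition number. For tensor contrasts, Jacobi methods with gradient based pivoting converge linearly under a Hessian condition [12], and global convergence results now extend to nonsmooth contrasts [6]. To our knowledge, neither matching lower bounds nor the dependence of a Jacobi rate on $n$ have been established.

We prove the following for a fixed number $m\geq3$ of bounded sources.

* The Hessian is nondegenerate for all bandwidths outside a discrete set, and this set can be nonempty (Theorem 1).
* At such bandwidths, both methods obey a linear-quadratic error bound on every sufficiently independent data set, in a neighbourhood that does not shrink with $n$. The two ICA convergence results of [11] are the case of exact independence (Theorems 2 and 4).
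* For i.i.d. samples of sources with at least three values, and again outside a discrete set of bandwidths, the suitably scaled convergence factors have positive limits in distribution. We find the exponent of every periodic Jacobi schedule and identify an optimal one (Theorems 2–4).
* Under the assumptions of [11], the Jacobi-type method is faster than quadratic for symmetric sources (Theorem 5).

Section 2 analyses the contrast and the fluctuations of its Hessian. Section 3 treats the two methods, and Section 4 works out two examples.

## 2. THE KDE BASED ICA PROBLEM ON A FINITE SAMPLE

### 2.1 Model and Contrast

Let $S=(S_1,\dots,S_m)$, $m\ge3$, have independent bounded components with mean zero, variance one and joint law $P=P_1\otimes\dots\otimes P_m$. No densities are assumed. Fix an open ball $B$ containing the support of $P$. We observe $As^{(1)},\dots,As^{(n)}$, where $A$ is invertible and $s^{(i)}\in B$. Let $\mu$ be the empirical measure of the $s^{(i)}$ and $C_\mu$ its covariance matrix.

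Up to a common shift, the whitened samples are $OC_\mu^{-1/2}s^{(i)}$ for some orthogonal $O$. Both algorithms are equivariant under $X\mapsto O^\top X$. After relabelling the sources and changing signs, we may therefore take $O=I$ and take $I$ as the correct demixing matrix.

For $\phi(y)=e^{-y^2/2}$ and a bandwidth $h>0$, put
$$G_\mu(v)=-\int\log\left(\int\phi\Big(\frac{v^\top(s-s')}{h}\Big)\mu(ds')\right)\mu(ds),\qquad F_\mu(v)=G_\mu(C_\mu^{-1/2}v).$$
The contrast is
$$f_\mu(X)=\sum_{k=1}^mF_\mu(x_k),\qquad X=[x_1,\dots,x_m]\in SO(m).\tag{1}$$
It agrees with [11, (3)] up to a constant and a sign, neither of which affects a Newton step.

Greek letters $\alpha,\beta$ denote the $N=m(m-1)/2$ unordered pairs of indices. Two pairs are *adjacent*, written $\alpha\sim\beta$, if they share exactly one index. For $\alpha=\{k,l\}$ with $k<l$, let $\Omega_\alpha=e_ke_l^\top-e_le_k^\top$. With $\Xi=\sum_\alpha\xi_\alpha\Omega_\alpha$, the gradient $g$ and Hessian $H$ at $X$ are defined by
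$$f_\mu(Xe^\Xi)=f_\mu(X)+g^\top\xi+\tfrac12\xi^\top H\xi+O(\|\xi\|^3).$$

For a compactly supported law $\nu$ on $\mathbb R$, let $q$ be the density of $\nu*\mathcal N(0,h^2)$ and set
$$a(\nu)=\int\left[\Big(\frac{q'}q\Big)^2-(2+h^2)\frac{q''}q\right]d\nu-1.\tag{2}$$
For $\alpha=\{k,l\}$, write $d_\alpha=a(P_k)+a(P_l)$. Let $\hat d_\alpha(\mu,X)$ be the same sum for the empirical laws of the $k$-th and $l$-th outputs. This is $-(\hat u_{kk}+\hat u_{ll})$ in the notation of [11]. Put $D=\operatorname{diag}(d_\alpha)$ and $\hat D=\operatorname{diag}(\hat d_\alpha)$.

Let $\mathcal V$ be the Sobolev space $W^{m,2}(B)$. It is a Hilbert space and a Banach algebra, and it embeds in $C(\bar B)$. We measure the departure from exact independence by
$$\varepsilon=\|\mu-P\|_{\mathcal V^*}.$$
The setting of [11] is $\varepsilon=0$.

**Lemma 1.** *The functions $f_\mu(X)$ and $\hat d_\alpha(\mu,X)$ extend smoothly to a neighbourhood of $(P,I)$ in $\mathcal V^*\times SO(m)$. For i.i.d. samples from $P$, we have $\mathbb E\varepsilon^2\le C/n$, and every smooth functional $\Phi$ satisfies*
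$$\Phi(\mu)-\Phi(P)=\frac1n\sum_i\dot\Phi(s^{(i)})+O_{\mathbb P}(1/n),\qquad \dot\Phi(s)=\mathrm D\Phi(P)[\delta_s-P].\tag{3}$$

*Proof.* The kernel $\phi(v^\top(s-s')/h)$ defines a bounded operator $\mathcal V^*\to\mathcal V$ that depends smoothly on $v$. The same holds with $\phi'$ or $\phi''$ in place of $\phi$. The first operator maps $P$ to a strictly positive function, and near such a function the logarithm and the reciprocal are smooth maps of $\mathcal V$. The matrix $C_\mu$ is polynomial in $\mu$, and $C_P=I$. This proves smoothness.

For i.i.d. samples, $\mu-P$ is an average of bounded, centred, independent vectors in a Hilbert space. This gives the bound on $\mathbb E\varepsilon^2$, and (3) follows from Taylor's formula. □

### 2.2 Analysis of the Contrast

Expanding $e^\Xi$ to second order gives
$$\xi^\top H\xi=\sum_k\sum_{p,r\ne k}\Xi_{pk}\Xi_{rk}\left[x_p^\top\nabla^2F_\mu(x_k)x_r-x_p^\top\nabla F_\mu(x_r)\right].\tag{4}$$
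Thus $H_{\alpha\beta}=0$ for disjoint pairs, on every data set.

Write $G=G_P$. If $v_p=0$, the kernel weights do not involve the $p$-th source, and $\partial_pG(v)=0$ by independence. Hence
$$\partial_pG(v)=v_p\,c_p(v)\tag{5}$$
with $c_p$ smooth. Let $q$ be the smoothed density of $S_k$. For $p\neq k$, differentiation gives
$$c_p(e_k)=\partial_p^2G(e_k)=\mathbb E\left[(q'/q)^2-2q''/q\right](S_k),\qquad c_k(e_k)=1+h^2\,\mathbb E[q''/q](S_k).$$
The difference of these two quantities is $a(P_k)$. By (4) and (5),
$$g=0\quad\text{and}\quad H=\hat D=D\qquad\text{at }(\mu,X)=(P,I).\tag{6}$$

The fluctuations of $H$ will be governed by the functions
$$\Psi_k(y)=-\log Q_k(y)-\mathbb E\frac{\phi((y-S_k)/h)}{Q_k(S_k)},\qquad Q_k(y)=\mathbb E\,\phi\Big(\frac{y-S_k}h\Big).$$
Call $h$ *admissible* if every $d_\alpha$ is nonzero. Call it *regular* if, in addition, no $\Psi_k''$ agrees with an affine function on the support of $P_k$.

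**Theorem 1.**

*(i) The bandwidths that are not admissible have no accumulation point in $(0,\infty)$.*

*(ii) If every source takes at least three values, the same holds for the bandwidths that are not regular.*

*(iii) If the fourth cumulants of two sources satisfy $\kappa_k+\kappa_l<0$, then $d_{\{k,l\}}$ takes both signs as $h$ varies. In particular, some bandwidth is not admissible.*

*Proof.* The supports are compact and the kernel is positive, so $d_\alpha$ and $\Psi_k''(y)$ are real analytic in $h$. For (i), it suffices to show that each $d_\alpha$ is positive somewhere.

Consider one source $Y$ with law $\nu$, and put $\tau=h^2$. Let $q_\tau$ be the density of $Y+\sqrt\tau Z$, where $Z$ is an independent standard Gaussian. Define
$$\psi_\tau=-q_\tau'/q_\tau,\qquad J(\tau)=\mathbb E\psi_\tau(Y)^2,\qquad K(\tau)=\mathbb E\log q_\tau(Y).$$
The heat equation $\partial_\tau q_\tau=q_\tau''/2$ turns (2) into
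$$a(\nu)=J(\tau)-1-(4+2\tau)K'(\tau).\tag{7}$$
We need two facts involving the Kullback–Leibler divergence KL.

*Claim A: $\liminf_{\sigma\to0}K(\sigma)-K(\tau)\ge \mathrm{KL}(\nu\|q_\tau)$.*

Cover the support by $O(\sigma^{-1/2})$ disjoint intervals of length $\sqrt\sigma$. On each such interval $U$ we have $q_\sigma\ge\nu(U)/\sqrt{2\pi e\sigma}$. Hence $\mathbb E[1/q_\sigma(Y)]$ stays bounded as $\sigma\to0$, and the negative parts of $\log q_\sigma(Y)$ are uniformly integrable.

By differentiation of measures, $q_\sigma$ tends Lebesgue almost everywhere to the density of the absolutely continuous part of $\nu$. It tends to $+\infty$ almost everywhere with respect to the singular part. Fatou's lemma proves the claim.

*Claim B: if $\mathrm{KL}(\nu\|q_\tau)=O(\tau)$ as $\tau\to0$, then $\liminf_{\tau\to0}J(\tau)>1$.*

Under this hypothesis $\nu$ has a density $p$, and $\|\sqrt p-\sqrt{q_\tau}\|_2^2\le\mathrm{KL}(\nu\|q_\tau)=O(\tau)$. Consider
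$$W_\tau=\sqrt\tau\,\psi_\tau(Y+\sqrt\tau Z)=\mathbb E[Z\mid Y+\sqrt\tau Z].$$
Approximating $p$ in $L^1$ by smooth compactly supported functions shows that $\mathbb E|W_\tau|=\sqrt\tau\|q_\tau'\|_1\to0$. Since $\mathbb EW_\tau^4\le3$, it follows that $\tau\int\psi_\tau^2q_\tau=\mathbb EW_\tau^2\to0$.

Suppose that $\limsup J(\tau)\le1$ along some sequence $\tau\to0$. For $\zeta\in C_c^\infty(\mathbb R)$, Cauchy–Schwarz gives, along this sequence,
$$\left|\int(p-q_\tau)\psi_\tau\zeta\right|\le\|\zeta\|_\infty\,\|\sqrt p-\sqrt{q_\tau}\|_2\left(J(\tau)^{1/2}+\Big(\int\psi_\tau^2q_\tau\Big)^{1/2}\right)\to0.$$
Also $\int q_\tau\psi_\tau\zeta=\int q_\tau\zeta'\to\mathbb E\zeta'(Y)$. Therefore $\mathbb E[\psi_\tau(Y)\zeta(Y)]\to\mathbb E\zeta'(Y)$, and so
$$(\mathbb E\zeta'(Y))^2\le\mathbb E\zeta(Y)^2.$$
As $Y$ is bounded, this applies to polynomials. Equality holds for $\zeta(y)=y$. The first variation in the direction $y^j$ then gives Stein's relations $\mathbb EY^{j+1}=j\,\mathbb EY^{j-1}$ for all $j\geq1$. So $Y$ has Gaussian moments, which contradicts boundedness and proves the claim.

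Now suppose that $d_{\{k,l\}}\le0$ for all small $\tau$. Add (7) for the two sources, divide by $4+2\tau$, integrate from $\sigma$ to $\tau$, and let $\sigma\to0$. Claim A yields
$$\sum_{j\in\{k,l\}}\mathrm{KL}(P_j\|q_{j,\tau})+\int_0^\tau\frac{J_k(t)+J_l(t)-2}{4+2t}\,dt\le0.$$
Since $J_k,J_l\geq0$, both divergences are at most $\tau/2$. By Claim B the integral is then positive for small $\tau$, a contradiction. This proves (i).

For (ii), expand the kernel as $h\to\infty$. In $C^2$ on compact sets, $\Psi_k(y)$ equals $-y^4/(8h^4)$ plus a polynomial in $y$ of degree at most three, up to $O(h^{-6})$. The second divided difference of $\Psi_k''$ at three fixed support points is therefore $-\frac32h^{-4}+O(h^{-6})$. It is a nonzero analytic function of $h$, which gives (ii).

For (iii), the same expansion gives, in $C^2$ on the unit sphere,
$$G(v)=h^{-2}-\tfrac18h^{-4}\Big(6+\sum_p\kappa_pv_p^4\Big)+O(h^{-6}).$$
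Hence $d_{\{k,l\}}=\frac12(\kappa_k+\kappa_l)h^{-4}+O(h^{-6})$, which is negative for large $h$. We have already shown that it is positive somewhere. □

Part (iii) also shows that the correct demixing need not be a local minimum of the contrast. This answers negatively, for general bandwidths, a question raised in [11, Section 2.2].

Let $h$ be admissible. By (6) and the implicit function theorem, for small $\varepsilon$ the contrast has a unique critical point $X_\mu$ near $I$. It depends smoothly on $\mu$, so
$$\|X_\mu-I\|\le C\varepsilon.\tag{8}$$
Statements about i.i.d. samples below refer to the event that $\varepsilon$ is this small, whose probability tends to one.

**Lemma 2.** *For i.i.d. samples and admissible $h$, the matrix $\sqrt n\,(H-\hat D)(\mu,X_\mu)$ converges in distribution to a centred symmetric Gaussian matrix $\Gamma$. If $h$ is regular, then conditionally on the diagonal of $\Gamma$, the entries $\Gamma_{\alpha\beta}$ above the diagonal with $\alpha\sim\beta$ have a joint density.*

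*Proof.* Convergence follows from (3), (6) and the central limit theorem. The covariance of $\Gamma$ is the Gram matrix of the influence functions $\dot\Phi$ of its entries. We examine their third order Hoeffding components.

Let $\mathcal L\subset L^2(P)$ be the span of the functions of at most two coordinates. A partial derivative of $G_\mu$ at $e_k$ depends only on the marginal of $\mu$ in coordinate $k$ and the differentiated coordinates. The influence functions of the entries of $C_\mu$ lie in $\mathcal L$. By the chain rule, so do those of $g(\mu,I)$, hence those of $X_\mu$, and hence those of $H_{\alpha\alpha}(\mu,X_\mu)$ and $\hat d_\alpha(\mu,X_\mu)$.

Let $\alpha=\{k,p\}$ and $\beta=\{k,r\}$ be adjacent. By (4), modulo $\mathcal L$ the influence function of $H_{\alpha\beta}$ is that of $\pm\partial_p\partial_rG_\mu(e_k)$. The influence function of $G_\mu(v)$ is $\Psi_v(v^\top s)$ plus a constant, where $\Psi_v$ is defined like $\Psi_k$ with $v^\top S$ in place of $S_k$. Differentiating at $v=e_k$ gives
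$$\dot H_{\alpha\beta}(s)\equiv\pm\Psi_k''(s_k)\,s_ps_r\pmod{\mathcal L}.\tag{9}$$

Let $R_k$ be $\Psi_k''$ minus its projection onto the affine functions in $L^2(P_k)$. Regularity means that $R_k\ne0$. The function $R_k(s_k)s_ps_r$ is orthogonal to every function that omits one of these three coordinates. It is also orthogonal to $s_k\Psi_p''(s_p)s_r$ and $s_ks_p\Psi_r''(s_r)$, because $\mathbb E[R_k(S_k)S_k]=0$. Its inner product with (9) is $\pm\mathbb ER_k(S_k)^2\ne0$.

The functions (9) are thus linearly independent modulo $\mathcal L$, so the conditional covariance is nonsingular. □

## 3. CONVERGENCE RATES OF THE GEOMETRIC METHODS

For an iteration $X_{t+1}=T(X_t)$ with fixed point $X_\mu$, write $E_t=\|X_t-X_\mu\|$. Its *convergence factor* $\rho$ is the supremum of $\limsup_tE_t^{1/t}$ over all trajectories converging to $X_\mu$. We use the linear convergence theorem [9, 10.1.4]: if $T$ is differentiable at $X_\mu$ and the spectral radius of its derivative is less than one, then $\rho$ equals that spectral radius.

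### 3.1 Jacobi-type Method

A *schedule* is a finite list $\alpha_1,\dots,\alpha_L$ that contains every pair at least once.

> **Jacobi-type method**
>
> Step 1: Choose $X\in SO(m)$ and a schedule.
>
> Step 2 (one sweep): For $\alpha=\alpha_1,\dots,\alpha_L$, set $\theta=-g_\alpha(X)/H_{\alpha\alpha}(X)$ and replace $X$ by $X\exp(\theta\Omega_\alpha)$.
>
> Step 3: Repeat Step 2 until convergence.

The method of [11] uses the lexicographic, or *row-cyclic*, schedule and divides by $|H_{\alpha\alpha}|$. The absolute value has no effect near a nondegenerate minimum, which is the case considered there. A *round-robin* schedule lists each pair once, in $\chi$ rounds of $\lfloor m/2\rfloor$ disjoint pairs. Here $\chi=m-1$ for even $m$ and $\chi=m$ for odd $m$.

We attach an exponent to each schedule. Give every pair a *level* $\ell_\alpha$, initially zero. Whenever $\alpha$ is visited, set
$$\ell_\alpha\leftarrow1+\min_{\beta\sim\alpha}\ell_\beta.\tag{10}$$
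Let $\ell(t)$ be the smallest level after $t$ sweeps, and define $\gamma=\lim_{t\to\infty}\ell(t)/t$.

To relate $\gamma$ to eigenvalues, take indeterminates $b_{\alpha\beta}$ for $\alpha\sim\beta$. Let $\Pi_\alpha$ be the $N\times N$ identity matrix with row $\alpha$ replaced by the row having entries $b_{\alpha\beta}$ for $\beta\sim\alpha$ and zeros elsewhere. Put $M(b)=\Pi_{\alpha_L}\cdots\Pi_{\alpha_1}$.

This is a Gauss–Seidel matrix, whose dependence on the ordering is a classical subject [13]. Reading eigenvalue exponents from minimum cycle means is the method of min-plus perturbation theory [2]. Here we must also check that the symmetry of the Hessian causes no cancellation.

**Lemma 3.** *The limit $\gamma$ exists. Every monomial of $\operatorname{tr}M^j$ has degree at least $\gamma j$. For some $j\le N$, the part of degree $\gamma j$ is nonzero. It remains a nonzero polynomial under the substitution $b_{\alpha\beta}=-y_{\alpha\beta}/d_\alpha$, where $y_{\alpha\beta}=y_{\beta\alpha}$ are indeterminates and all $d_\alpha\neq0$.*

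*Proof.* All polynomials involved have nonnegative coefficients. Rule (10) therefore records the lowest degree in each row of the running product of the $\Pi_\alpha$.

Give the arc $\alpha\to\beta$ a weight equal to the lowest degree of $M_{\alpha\beta}$, and omit it if $M_{\alpha\beta}=0$. Every row of $M$ is nonzero, so this digraph has a cycle. The number $\ell(t)$ is the least weight of a walk with $t$ arcs. Such a walk splits into cycles and a path with fewer than $N$ arcs. Hence $\gamma$ exists and equals the minimum mean weight of a cycle. The degree statements follow, with $j$ the length of a minimising simple cycle.

Each monomial of $\operatorname{tr}M^j$ is a product of the $b_{\alpha\beta}$ along a closed walk in the adjacency graph of the pairs. Substitution multiplies it by $\prod_\alpha(-d_\alpha)^{-n_\alpha}$, where $n_\alpha$ counts departures from $\alpha$. The number $2n_\alpha$ is the degree of $\alpha$ in the undirected multigraph of the walk, so it is determined by the resulting monomial in $y$. Terms giving the same monomial thus have the same sign and cannot cancel. □

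**Theorem 2.** *Let $h$ be admissible, and fix a schedule with exponent $\gamma$. There are $C,r_0,\varepsilon_0>0$, depending only on $P$, $B$, $h$ and the schedule, with the following properties.*

*(i) For every data set with $\varepsilon\le\varepsilon_0$ and every start with $\|X_0-I\|\le r_0$, the sweeps converge to $X_\mu$, and*
$$E_{t+1}\le C(\varepsilon+E_t)E_t.\tag{11}$$

*(ii) For every such data set, $\rho\le C\varepsilon^\gamma$.*

*(iii) If the samples are i.i.d. and $h$ is regular, then $n^{\gamma/2}\rho$ converges in distribution to a random variable that is almost surely positive and finite.*

*Proof.* By Lemma 1 and (6), a sweep is a smooth map $T(\mu,X)$ near $(P,I)$, and it fixes $X_\mu$. In the chart $X=X_\mu e^\Xi$ we have $g=H\xi+O(\|\xi\|^2)$, with $H$ evaluated at $X_\mu$. To first order, a rotation in the plane $\alpha$ therefore subtracts $(H\xi)_\alpha/H_{\alpha\alpha}$ from $\xi_\alpha$ and leaves the other coordinates unchanged. By (4), the derivative of the sweep at $X_\mu$ is
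$$M(b),\qquad b_{\alpha\beta}=-H_{\alpha\beta}/H_{\alpha\alpha}=O(\varepsilon).$$
Every pair is visited, so $M(0)=0$ and $\|M(b)\|\le C\varepsilon$. Taylor's formula gives (11). With (8), it makes $T$ contract towards $X_\mu$ once $r_0$ and $\varepsilon_0$ are small. This proves (i) and identifies $\rho$ with the spectral radius of $M(b)$.

By Newton's identities, the spectral radius of an $N\times N$ matrix is a continuous function of the traces of its first $N$ powers. It vanishes only if all these traces vanish. For $\varepsilon>0$, Lemma 3 shows that these traces are bounded for the matrix $\varepsilon^{-\gamma}M(b)$. For $\varepsilon=0$ we have $M(b)=0$. This proves (ii).

For (iii), let $p_j$ be the part of $\operatorname{tr}M^j$ of degree $\gamma j$, possibly zero. Lemma 2 gives $\sqrt n\,b_{\alpha\beta}\Rightarrow-\Gamma_{\alpha\beta}/d_\alpha$ jointly. Hence, jointly in $j\le N$,
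$$\operatorname{tr}\big(n^{\gamma/2}M(b)\big)^j\Rightarrow p_j\big((-\Gamma_{\alpha\beta}/d_\alpha)_{\alpha\sim\beta}\big).$$
So $n^{\gamma/2}\rho$ has a finite limit in distribution. By Lemma 3, one of the limiting traces is a nonzero polynomial in the $\Gamma_{\alpha\beta}$. These have a joint density, so that trace is almost surely nonzero. □

For $\varepsilon=0$, (11) is the quadratic convergence of [11, Corollary 1]. In general the error is squared, up to a constant, as long as $E_t\ge\varepsilon$. For i.i.d. samples, $O(\log\log n)$ sweeps therefore reach the statistical accuracy $O_{\mathbb P}(n^{-1/2})$. Part (iii) shows that the final convergence is nevertheless only linear, with probability tending to one.

It remains to compute $\gamma$. The counting argument below resembles concurrency bounds for scheduling on graphs [3], and the weight $k+l$ is familiar from parallel Jacobi orderings [7].

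**Theorem 3.** *Every schedule of length $L$ satisfies*
$$\gamma\le\frac{L}{N-\lfloor m/2\rfloor}.\tag{12}$$
*Round-robin schedules attain equality, with $\gamma=\chi/(\chi-1)$. The row-cyclic schedule has $\gamma=m/(m-1)$.*

*Proof.* Induction on (10), starting from zero, shows that levels never decrease and that adjacent levels differ by at most one. Fix an integer $1\le j\le\ell(t)$. If $\alpha$ never has level $j$, it jumps from at most $j-1$ to at least $j+1$ in one visit. At that moment all its neighbours have level $j$.

The pairs that skip level $j$ are therefore mutually disjoint, and there are at most $\lfloor m/2\rfloor$ of them. So at least $N-\lfloor m/2\rfloor$ visits produce level $j$. Summing over $j$ gives $tL\ge(N-\lfloor m/2\rfloor)\,\ell(t)$, which proves (12).

Rule (10) is monotone and commutes with adding a constant to all levels. We may thus compute $\gamma$ from any real initial levels.

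For a round-robin schedule, start the pairs of round $j$ at level $j/(\chi-1)$. When round $j$ is reached, induction shows that every neighbour of its pairs has level at least $(j+1)/(\chi-1)$. Their new level is then at least $(j+\chi)/(\chi-1)$. Hence $\gamma\ge\chi/(\chi-1)$. This matches (12), because $L=N=\chi\lfloor m/2\rfloor$.

For the row-cyclic schedule, measure levels in units of $1/(m-1)$ and start $\alpha=\{k,l\}$, $k<l$, at $\pi_\alpha=k+l$. We show by induction that each visit in a sweep adds exactly $m$.

Adjacent pairs are visited in increasing order of $\pi$, and their values of $\pi$ differ by between $1$ and $m-1$. So when $\alpha$ is visited, every neighbour, visited or not, has level at least $\pi_\alpha+1$. This value is attained by $\{k,l+1\}$ if $l<m$, and by $\{k+1,m\}$ if $l=m$ and $k<m-1$. For $\alpha=\{m-1,m\}$, it is attained by the already visited pair $\{1,m-1\}$. The new level is thus $\pi_\alpha+1+(m-1)$, and $\gamma=m/(m-1)$. □

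**Corollary 1.** *Consider i.i.d. samples of $m\ge3$ bounded sources, each taking at least three values. For all bandwidths outside a discrete subset of $(0,\infty)$, the convergence factor of the row-cyclic method has exact order $n^{-m/(2m-2)}$ in probability. For even $m$, round-robin sweeps improve this to $n^{-(m-1)/(2m-4)}$ with the same number of rotations. For every $m\geq3$, no fixed schedule has a better exponent per rotation than round-robin.*

*Proof.* Combine Theorems 1, 2 and 3. □

### 3.2 Approximate Newton-like Method

For skew-symmetric $\Omega$, let $Q(\Omega)$ be the orthogonal factor in the QR decomposition of $I+\Omega$ whose triangular factor has positive diagonal. It is smooth, and $Q(\Omega)=I+\Omega+O(\|\Omega\|^2)$. In our sign convention, the second method of [11] is as follows.

> **Approximate Newton-like method**
>
> Step 1: Choose $X\in SO(m)$.
>
> Step 2: Set $\Omega=-\sum_\alpha\big(g_\alpha(X)/\hat d_\alpha(\mu,X)\big)\Omega_\alpha$ and replace $X$ by $XQ(\Omega)$.
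>
> Step 3: Repeat Step 2 until convergence.

**Theorem 4.** *For admissible $h$, statement (i) of Theorem 2 holds for this method, and $\rho\le C\varepsilon$. If the samples are i.i.d. and $h$ is regular, then $\sqrt n\,\rho$ converges in distribution to the spectral radius of $D^{-1}\Gamma$, which is almost surely positive.*

*Proof.* The iteration is smooth in $(\mu,X)$ near $(P,I)$ and fixes $X_\mu$. Since $g(X_\mu)=0$, its derivative there is
$$I-\hat D^{-1}H=-\hat D^{-1}(H-\hat D)=O(\varepsilon).$$
The deterministic statements follow as in Theorem 2, and Lemma 2 gives the limit. Conditionally on the diagonal of $\Gamma$,
$$\operatorname{tr}(D^{-1}\Gamma)^2=\sum_{\alpha,\beta}\frac{\Gamma_{\alpha\beta}^2}{d_\alpha d_\beta}$$
is a nonconstant polynomial in variables with a joint density. It is therefore almost surely nonzero, and so is the spectral radius. □

The case $\varepsilon=0$ is [11, Theorem 2]. The upper bound is the KDE counterpart of the estimate in [1], and the limit law shows that it is attained.

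### 3.3 Exactly Independent Data

Mascarenhas [8] exploited the fact that different entries decay at different speeds in Jacobi's eigenvalue method. Identity (5) allows the same idea to be used for ICA.

**Theorem 5.** *Let $\mu=P$, let $h$ be admissible, and let the sources be symmetric. Let $u>1$ solve $u^{m-1}=u+1$, and put $\lambda=\min\{3,u+u^2\}>2$. From every start sufficiently close to $I$, the row-cyclic sweeps satisfy $\|X_t-I\|\le C\,2^{-\lambda^t}$.*

*Proof.* Put $r_{kl}=|X_{kl}|+|X_{lk}|$. We first study one rotation. Fix $\alpha=\{k,l\}$ with $k<l$, and write $z_p=X_{pk}X_{pl}$ and $\sigma=\sum_p|z_p|$. By (5),
$$g_\alpha=\sum_pz_p\big(c_p(x_l)-c_p(x_k)\big).$$
Eliminate $z_k$ using $\sum_pz_p=0$. The coefficient of $z_l$ then equals $-d_\alpha\ne0$ at $X=I$. So, near $I$,
$$g_\alpha=0\quad\Longrightarrow\quad r_{kl}\le C\sum_{p\ne k,l}r_{kp}r_{pl}.\tag{13}$$

Let $\varphi(\theta)=f_P(X\exp(\theta\Omega_\alpha))$. Its derivative has a zero $\theta^*=O(\sigma)$. With $\{v,w\}=\{x_k,x_l\}$, the number $\varphi'''(0)$ is a linear combination of terms
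$$w_p\,\partial_pG(v),\qquad w_pv_i\,\partial_p\partial_iG(v),\qquad w_pw_iw_j\,\partial_p\partial_i\partial_jG(v).$$
By symmetry, $G$ is even in each coordinate, so a derivative of odd order in $v_p$ is $O(|v_p|)$. Every term above is therefore $O(\sigma)$. Taylor's formula shows that the Newton angle satisfies
$$|\theta-\theta^*|\le C\sigma^3.\tag{14}$$

Next put $\omega=\lambda^{1/m}$. As $u^m=u+u^2$, we have $1<\omega\le u$, and so $\omega^{m-1}\le1+\omega$. Label $\{k,l\}$ by $\Lambda_{kl}=\omega^{k+l+mj}$, where $j$ counts its visits so far. For indices $k<l<p$, the pairs $\{k,l\},\{k,p\},\{l,p\}$ are visited in this order. At all times their three exponents are distinct integers spanning at most $m-1$. The labels therefore always satisfy the triangle inequality.

Choose a small $\eta>0$ and start with $r_\beta\le\frac12\eta\,2^{-\Lambda_\beta}$ for all $\beta$. We show by induction that $r_\beta\le\eta\,2^{-\Lambda_\beta}$ throughout.

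At a visit to $\{k,l\}$, the triangle inequality gives $\sigma\le C\eta\,2^{-\Lambda_{kl}}$. A rotation by $\theta$ or by $\theta^*$ increases $r_{kp}$ by at most
$$C\sigma r_{lp}\le C\eta^2\,2^{-\Lambda_{kp}},$$
and similarly for $r_{lp}$. Apply (13) after the rotation by $\theta^*$, and use the triangle inequality for the new labels. Together with (14) and $\lambda\le3$, this bounds the new value of $r_{kl}$ by $C\eta^2\,2^{-\lambda\Lambda_{kl}}$.

Each pair receives at most $N$ such increments before its next visit, so the induction closes when $NC\eta\le1/2$. After $t$ sweeps every label is at least $\lambda^t$. The angles are small, so the diagonal entries of $X$ stay near $1$. The stated bound follows. □

## 4. EXAMPLES

### 4.1 A Degenerate Bandwidth

The $2^m$ points of $\{\pm1\}^m$ form an exactly independent data set. With $t=h^{-2}$ and $w=1/(1+e^{2t})$, formula (2) gives
$$a(P_k)=4t^2w^2-8t^2w-4tw+2t.$$
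This is about $0.63$ at $h=1$ and about $-0.03$ at $h=2$. At some bandwidth in between, the whole Hessian at the correct demixing vanishes. The exceptional set in Theorem 1 thus cannot be omitted, even for ideal data.

### 4.2 Comparison of Rates

For $m=3$, number the pairs $1,2,3$ in row-cyclic order. The characteristic polynomial of $M(b)$ is
$$z^3-(b_{12}b_{21}+b_{13}b_{31}+b_{23}b_{32}+b_{13}b_{32}b_{21})z^2-b_{12}b_{23}b_{31}z.$$
For i.i.d. samples and regular $h$, the limit in Theorem 2 is therefore
$$n^{3/4}\rho\ \Rightarrow\ \left|\frac{\Gamma_{12}\Gamma_{23}\Gamma_{13}}{d_1d_2d_3}\right|^{1/2}.$$
Under the same hypotheses, the exact orders for small $m$ are as follows.

| $m$ | Newton-like step | Row-cyclic sweep | Round-robin sweep |
|---|---|---|---|
| 3 | $n^{-1/2}$ | $n^{-3/4}$ | $n^{-3/4}$ |
| 4 | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-3/4}$ |
| 5 | $n^{-1/2}$ | $n^{-5/8}$ | $n^{-5/8}$ |
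| 6 | $n^{-1/2}$ | $n^{-3/5}$ | $n^{-5/8}$ |

The table compares iterations and does not account for the different costs of a step and a sweep. It agrees qualitatively with the speech experiments in [11], where both methods converged linearly and the Jacobi-type method needed fewer iterations.
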